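\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\OCP}[1]{(\mathbf{OCP}_{#1})}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\sh}{\mathrm{sh}}
\newcommand{\res}{\mathrm{res}}
\newcommand{\gd}{\mathrm{gd}}
\renewcommand{\geq}{\geqslant}
\renewcommand{\leq}{\leqslant}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\title{Epimutations make optimal chemotherapy NP-hard: the two ends of a homotopy in a phenotype-structured model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the optimal control problem of Olivier and Pouchol, in which the final size of a tumor structured by drug resistance is minimized under state constraints. They solve it numerically by a homotopy starting from a model without mutations, and report that the diffusion term modeling epimutations makes the computation much harder. We prove that, in the worst case, this difficulty is intrinsic. The rates and the logarithms of the initial densities are taken piecewise affine, and running times are measured against both the length and the magnitude of the data. Without diffusion, the full problem can be solved globally in polynomial time, up to an arbitrarily small relative error on the cost and on the state constraints. With diffusion, it is NP-hard to approximate the optimal cost within a factor $\exp(T^{1-\eta})$, where $T$ is the final time and $\eta\in(0,1)$ is fixed. This holds even for one population, one drug and non-increasing rates bounded by $1$, a class in which giving no drug is within a factor $e^T$ of the optimum. The same construction produces instances with exponentially many poor local minima, and shows that every dosing schedule is a weak limit of optimal controls for suitable data.
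\end{abstract}

\section{Introduction}

This work originates in an observation of Olivier and Pouchol~\cite{OP}. They study a model of chemotherapy, taken from~\cite{PCLT}, in which healthy and cancer cells are structured by a continuous level of resistance, and they add Laplacians to it in order to represent epimutations. The number of cancer cells at a final time $T$ is to be minimized, with bounds on the doses and two state constraints.

Their method is to switch off the diffusion, the coupling and the state constraints. They prove that each drug is then switched on once and never stopped, so that only two switching times have to be computed. The missing terms are restored afterwards by continuation. In doing so they find that diffusion is especially troublesome, and in their second test case they postpone it to the very last step.

We ask whether a better algorithm could remove this difficulty. \emph{Along the homotopy, does the problem itself pass from tractable to intractable, and if so, which term is responsible?} We show that it does, and that the responsible term is the diffusion. The data are piecewise affine, and the size of an instance accounts for the magnitude of the data as well as for their length (Section~\ref{sec:size}).
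\begin{itemize}
\item Without diffusion, but with both populations, both drugs and both state constraints, a control whose cost is at most $1+\epsilon$ times the global infimum can be computed in time polynomial in the size and in $1/\epsilon$. The state constraints are met up to a factor $1-\epsilon$ (Theorem~\ref{th:easy}).
\item With diffusion, and with only one population, one drug and non-increasing rates bounded by $1$, no polynomial-time algorithm guarantees a factor $\exp(T^{1-\eta})$, for any fixed $\eta\in(0,1)$, unless $\mathsf P=\mathsf{NP}$ (Theorem~\ref{th:hard}). The power of $T$ is sharp, because the zero control guarantees the factor $e^T$.
\item In the same class, and without any complexity assumption, there are instances of size polynomial in $k$ with $2^k-1$ local minimizers that all miss the optimum by a factor at least $\exp(T^{1-\eta})$ (Theorem~\ref{th:local}). Moreover, any continuous functional on the schedules with a given total dose is approximated, in the sense of $\Gamma$-convergence for the weak topology, by the rescaled logarithm of the final tumor size for suitable data (Theorem~\ref{th:universal}).
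\end{itemize}
The negative results are worst-case statements. The rates, the initial density and the small diffusion coefficient are built together, and the initial tumor contains exponentially rare subpopulations. They do not call into question the simulations of~\cite{OP}, which concern particular coefficients.

\paragraph{Complexity of optimal control and novelty of the results.}
Many control problems are NP-hard, see the survey~\cite{BT}. The closest result we know of for drug resistance is that of Tran and Yang~\cite{TY} on the ``antibiotics time machine''. There, the input is a list of drugs, each acting on a finite set of genotypes through its own transition matrix. Here there is a single scalar control, which only kills cells and kills fewer of them as resistance increases. Mutations are given by the one-dimensional Laplacian and do not depend on the treatment. The combinatorial structure must therefore come from the dynamics. It also requires the competition term: linear positive systems with a control acting on the diagonal lead to convex problems~\cite{CMCCB}.

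For phenotype-structured equations with diffusion, optimal schedules have been computed numerically in~\cite{OP,ABFHL}. For two-phenotype models, see~\cite{Gunn} for recent work. We are not aware of an earlier complexity result, positive or negative, for the problems of~\cite{OP,PCLT}. Theorem~\ref{th:universal} is reminiscent of Sussmann's observation that any measurable control is time-optimal for some smooth system~\cite{Suss}. Our statement is only approximate, but it holds within one equation with monotone rates.

Several tools are borrowed. The algorithm combines dynamic programming on a grid with a one-sided Lipschitz estimate, as used for differential inclusions in~\cite{DF}. Lemma~\ref{lem:clones} is a quantitative form of the small-mutation limit of~\cite{DJMP,PB}, obtained through the Feynman--Kac formula as in~\cite{CH}. The hardness of maximizing a Euclidean norm on a polytope~\cite{Sahni,BGKL} and approximation by sup-convolution~\cite{LL} are classical. The main new step is Proposition~\ref{prop:encoding}, which builds a tumor whose final size evaluates a prescribed non-convex quadratic program.

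\paragraph{Outline of the paper.}
Section~\ref{sec:model} recalls the problem and specifies how instances are measured. The case without epimutations is solved in Section~\ref{sec:easy}. Section~\ref{sec:encoding} contains the construction, from which the three negative results are derived in Section~\ref{sec:results}. Open questions and conclusions are found in Sections~\ref{sec:persp} and~\ref{sec:concl}.

\section{Model and Optimal Control Problem}
\label{sec:model}

\subsection{The Optimal Control Problem}

The densities $n_H$ and $n_C$ of healthy and cancer cells with resistance $x\in[0,1]$ solve
\[
\frac{\partial n_i}{\partial t}=\left[\frac{r_i(x)}{1+\alpha_iu_2(t)}-d_i(x)\big(a_{iH}\rho_H+a_{iC}\rho_C\big)-\mu_i(x)u_1(t)\right]n_i+\beta_i\Delta n_i,\qquad i=H,C,
\]
where $\rho_i(t)=\int_0^1n_i(t,x)\,dx$. The initial data are $n_i^0$, and Neumann conditions are imposed when $\beta_i>0$. The functions $r_i,d_i,n_i^0$ are positive and all other data are non-negative. As in~\cite{OP}, we assume
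\begin{equation}\label{eq:dominance}
a_{HC}<a_{HH},\qquad a_{CH}<a_{CC}.
\end{equation}
A \emph{control} is a pair of measurable functions $0\leq u_1\leq u_1^{max}$, $0\leq u_2\leq u_2^{max}$, the cytotoxic and cytostatic doses. It is \emph{admissible} if, on $[0,T]$,
\begin{equation}\label{eq:constraints}
\frac{\rho_H}{\rho_H+\rho_C}\geq\theta_{HC},\qquad \rho_H\geq\theta_H\,\rho_H(0),
\end{equation}
where $\theta_{HC},\theta_H\in(0,1)$. The problem $\OCP{1}$ is to minimize $\rho_C(T)$ over admissible controls. We write $V$ for the infimum, with $V=+\infty$ if there is no admissible control.

\subsection{Instances and their Size}
\label{sec:size}

In an \emph{instance}, all scalar parameters are rational, and $r_i$, $d_i$, $\mu_i$, $\log n_i^0$ are continuous and piecewise affine with rational nodes and values. The \emph{size} is the least integer $N\geq2$ that bounds
\begin{itemize}
\item the number of bits of this description;
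\item the numbers $T$, $u_1^{max}$, $u_2^{max}$, $\alpha_i$, $a_{ij}$, $1/a_{ii}$, $\beta_i$, and $1/\beta_i$ when $\beta_i\neq0$;
\item the sup norms of $r_i$, $d_i$, $1/d_i$, $\mu_i$, $n_i^0$, $\log n_i^0$, and the absolute slopes of the piecewise affine functions.
\end{itemize}
This is the natural measure for a direct method, whose mesh has to grow with the final time and the stiffness. Polynomial time in $N$ is what is usually called pseudo-polynomial time. Accordingly, our hardness result is one of \emph{strong} NP-hardness.

Each proof below has a size parameter, denoted by $N$, $B$ or $K$. The letter $P$ stands for this parameter raised to a universal power, which may change from one occurrence to the next. A hypothesis such as $T\geq P$ refers to a sufficiently large power.

An instance is \emph{elementary} if it consists in minimizing $\rho(T)=\int_0^1n(T,x)\,dx$ for
\begin{equation}\label{eq:elementary}
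\frac{\partial n}{\partial t}=\big[r(x)-\rho(t)-\mu(x)u(t)\big]n+\beta\Delta n,\qquad 0\leq u\leq1,
\end{equation}
where $r$ and $\mu$ are non-increasing, $0<r\leq1$, $0\leq\mu\leq1$, $0<n^0\leq1$ and $0<\beta\leq1$. This is the case of $\OCP{1}$ in which
\begin{gather*}
d_C=a_{CC}=\alpha_C=u_1^{max}=r_H=d_H=a_{HH}=n_H^0=1,\\
u_2^{max}=a_{CH}=a_{HC}=\alpha_H=\beta_H=\mu_H=0,
\end{gather*}
and $\theta_H=\theta_{HC}=1/3$. Indeed $\rho_H\equiv1$ and $\rho_C\leq1$, so that~\eqref{eq:constraints} is never active.

\subsection{Previous Results}

The starting problem $\OCP{0}$ of~\cite{OP} is obtained by setting $\beta_H$, $\beta_C$, $a_{CH}$, $\theta_H$ and $\theta_{HC}$ to zero. By~\cite[Theorem~1]{OP}, its optimal doses vanish up to some time and are maximal afterwards. An elementary instance differs from such a problem only through $\beta$. For $\OCP{1}$ without diffusion, a two-phase strategy is shown in~\cite{PCLT} to be approximately optimal for large $T$ within a restricted class of controls.

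We shall use the classical linearization of~\eqref{eq:elementary}. Let $m$ solve $\partial_tm=(r-\mu u)m+\beta\Delta m$ with the same initial and boundary conditions, and let $M=\int_0^1m\,dx$. Then $n=m/(1+\int_0^tM)$, whence
\begin{equation}\label{eq:quotient}
\rho(T)=\frac{M(T)}{1+\int_0^TM(t)\,dt}.
\end{equation}

\begin{remark}\label{rem:trivial}
Let $M_0$ correspond to $u=0$. The comparison principle gives $e^{-T}M_0\leq M\leq M_0$ on $[0,T]$ for every control. By~\eqref{eq:quotient}, the zero control has cost at most $e^TV$ in every elementary instance.
\end{remark}

\section{Resolution of the Model without Epimutations}
\label{sec:easy}

\subsection{A Non-Expansive System in Dimension Five}

In this section $\beta_H=\beta_C=0$, and $|\cdot|$ is the maximum norm. Set
\[
A_i(t)=\int_0^t\frac{ds}{1+\alpha_iu_2(s)},\qquad U(t)=\int_0^tu_1,\qquad R_i(t)=\int_0^t\rho_i,
\]
and $z=(A_H,A_C,U)$, $R=(R_H,R_C)$. Integrating the equations for fixed $x$ gives $R_i'=\rho_i=F_i(z,R)$, where
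\[
F_i(z,R)=\int_0^1n_i^0\exp\big(r_iA_i-\mu_iU-d_i\,(a_{iH}R_H+a_{iC}R_C)\big)\,dx.
\]
The functions $\log F_i$ are $P$-Lipschitz on $\R^5$. Moreover $\rho_i\leq N^3$, since $\rho_i(0)\leq N$ and $\rho_i'\leq(N-N^{-2}\rho_i)\rho_i$.

Gronwall's lemma would only give an error bound exponential in $T$ for a discretization of this system. Assumption~\eqref{eq:dominance} gives a polynomial one.

\begin{lemma}\label{lem:stability}
Let $(z,R)$ be the trajectory of a control. Let $(\tilde z,\tilde R)$ be Lipschitz on $[0,t_0]\subset[0,T]$, with $\tilde R(0)=0$ and
\[
|z-\tilde z|\leq\nu,\qquad|\tilde R'-F(\tilde z,\tilde R)|\leq\nu\quad\text{a.e.}
\]
If $\nu\leq1/P$, then $|R-\tilde R|\leq P\nu$ on $[0,t_0]$.
\end{lemma}

\begin{proof}
We have $|R'-F(\tilde z,R)|\leq N^3(e^{P\nu}-1)\leq P\nu$. Let $Y=R-\tilde R$, and consider a time at which $Y$ and $|Y|$ are differentiable. Suppose that $|Y|=Y_i$ at this time, the case $|Y|=-Y_i$ being symmetric. By~\eqref{eq:dominance}, $a_{iH}Y_H+a_{iC}Y_C\geq0$, so that $F_i(\tilde z,R)\leq F_i(\tilde z,\tilde R)$. Hence $|Y|'=Y_i'\leq P\nu$, and it remains to integrate.
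\end{proof}

\subsection{A Global Algorithm}

\begin{theorem}\label{th:easy}
There is an algorithm which takes an instance of size $N$ with $\beta_H=\beta_C=0$ and a number $\epsilon\in\{1/2,1/3,\dots\}$, runs in time polynomial in $N/\epsilon$, and does one of the following.
\begin{itemize}
\item It reports, correctly, that no control is admissible.
\item It returns a piecewise constant control such that $\rho_C(T)\leq(1+\epsilon)V$ and such that~\eqref{eq:constraints} holds with $(1-\epsilon)\theta_{HC}$ and $(1-\epsilon)\theta_H$ in place of $\theta_{HC}$ and $\theta_H$.
\end{itemize}
\end{theorem}

\begin{proof}
Let $N_t$ be an integer to be chosen, $\nu=1/N_t$ and $h=T\nu$.

\medskip\noindent\textit{Step 1. Finitely many controls per time step.}
A \emph{block} is a control on $[0,h]$ with at most four constant pieces, with switching times in $h\nu\Z$ and values in $\nu u_1^{max}\Z\times\nu u_2^{max}\Z$. There are at most $(N_t+1)^{11}$ blocks. Let $\zeta(v)\in\R^3$ be the increment of $z$ produced by the block $v$. By Carath\'eodory's theorem, the increment produced by any control during a time $h$ is also produced by a control with four constant pieces. After rounding, it lies within $P_0h\nu$ of some $\zeta(v)$, where $P_0$ is a fixed power of $N$.

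\medskip\noindent\textit{Step 2. The algorithm.}
For $y$ in the lattice $h\nu\Z^5$ with $|y|\leq P$, a Riemann sum yields a positive rational $\hat F_i(y)$ with $|\log\hat F_i(y)-\log F_i(y)|\leq\nu$. This takes time polynomial in $NN_t$, because the logarithm of the integrand is bounded by $P$ and is $P$-Lipschitz in $x$. Call $y$ \emph{acceptable} if $|\hat F(y)|\leq2N^3$ and
\[
\frac{\hat F_H(y)}{\hat F_H(y)+\hat F_C(y)}\geq\Big(1-\frac\epsilon2\Big)\theta_{HC},\qquad \hat F_H(y)\geq\Big(1-\frac\epsilon2\Big)\theta_H\hat F_H(0).
\]
A \emph{chain} of length $k\leq N_t$ consists of lattice points $y_0=0,y_1,\dots,y_k$ and blocks $v_0,\dots,v_{k-1}$ such that, for $l<k$, the point $y_l$ is acceptable and $y_{l+1}$ is obtained by rounding down the coordinates of $y_l+(\zeta(v_l),h\hat F(y_l))$.

Since $|y_{l+1}-y_l|\leq Ph$, chains visit at most $PN_t^{10}$ lattice points in total. We compute the endpoints of chains of length $k=1,\dots,N_t$ successively, storing one predecessor and one block for each. If no chain of length $N_t$ has an acceptable endpoint, we report that no control is admissible. Otherwise we choose an acceptable endpoint minimizing $\hat F_C$ and return the concatenation of the blocks leading to it. The running time is polynomial in $NN_t/\epsilon$.

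\medskip\noindent\textit{Step 3. Error estimate.}
Say that a control \emph{follows} a chain of length $k$ if its increment of $z$ on $[lh,(l+1)h]$ is within $P_0h\nu$ of $\zeta(v_l)$ for every $l<k$. Let $(\tilde z,\tilde R)$ be the piecewise affine interpolant of the chain. Summing the errors gives $|z-\tilde z|\leq P\nu$. On $[lh,(l+1)h]$, both $\tilde R'$ and $F(\tilde z,\tilde R)$ are within $P\nu$ of $\hat F(y_l)$. Lemma~\ref{lem:stability} and the Lipschitz bound on $\log F_i$ then give
\begin{equation}\label{eq:shadow}
|\log\rho_i(t)-\log\hat F_i(y_l)|\leq P\nu\qquad\text{for }l\leq k,\ t\in[0,kh],\ |t-lh|\leq h.
\end{equation}
We fix $N_t\leq P/\epsilon$ so that the right-hand side is at most $\epsilon/10$.

\medskip\noindent\textit{Step 4. Conclusion.}
If an admissible control follows a chain, then the endpoint of this chain is acceptable by~\eqref{eq:shadow}. By Step~1 and induction, every admissible control thus follows a chain of length $N_t$ with an acceptable endpoint. A report of infeasibility is therefore correct. Otherwise, the selected endpoint satisfies $\hat F_C\leq e^{\epsilon/10}V$. The returned control follows its own chain, so its cost is at most $e^{\epsilon/5}V\leq(1+\epsilon)V$. It satisfies the constraints up to the factor $e^{-\epsilon/5}(1-\epsilon/2)\geq1-\epsilon$.
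\end{proof}

\section{The Encoding Procedure}
\label{sec:encoding}

From now on all instances are elementary, and we rescale time. Let $\U$ be the set of measurable functions $u:[0,1]\to[0,1]$, and let $J(u)$ be the value of $\rho(T)$ under the dose $t\mapsto u(t/T)$. We write $U_u(t)=\int_0^tu$, or simply $U(t)$, and
\[
\dist(u,v)=\max_{[0,1]}|U_u-U_v|.
\]
This distance induces the weak-$*$ topology and makes $\U$ compact. By~\eqref{eq:quotient}, the Feynman--Kac formula and dominated convergence, $J$ is continuous on $\U$. In particular, optimal controls exist.

\subsection{General Principle}

We assemble a tumor from subpopulations lying so far apart that, on a logarithmic scale, they interact only through competition.

A \emph{clone} is a triple $(r_j,\mu_j,g_j^0)$. Here $r_j>0$ and $\mu_j\geq0$ are continuous, non-increasing, piecewise affine functions on $[-1,1]$ with rational data, and $g_j^0\leq0$ is rational. Its \emph{level} at time $s\in[0,1]$ under the control $u$ is
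\begin{equation}\label{eq:level}
g_j(s)=g_j^0+\sup_\gamma\int_0^s\Big[r_j(\gamma)-\mu_j(\gamma)u-\frac12\dot\gamma^2\Big]dt,
\end{equation}
where $\gamma$ ranges over $H^1$ paths with $\gamma(0)=0$ and $|\gamma|\leq1$. Such a path is the phenotypic history of a lineage. A finite list of clones is \emph{ordered} if $\min r_j\geq\max r_{j'}$ and $\min\mu_j\geq\max\mu_{j'}$ whenever $j$ comes before $j'$. We set
\[
G(s)=\max_jg_j(s),\qquad\mathcal J(u)=G(1)-\max_{[0,1]}G.
\]

\begin{lemma}\label{lem:clones}
Consider an ordered list of clones with $\max_jg_j^0=0$. Let the integer $B\geq2$ bound their number, their bit length, the $|g_j^0|$, and the values and absolute slopes of the $r_j$ and $\mu_j$. For every integer $T\geq B$, one can construct in time polynomial in $T$ an elementary instance with final time $T$, with size polynomial in $T$ and with $\beta\leq T^{-2}$, such that
\[
\Big|\frac BT\log J(u)-\mathcal J(u)\Big|\leq\frac P{\sqrt T}\qquad\text{for all }u\in\U.
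\]
Here $P$ is a power of $B$.
\end{lemma}

The proof uses the formula of Bou\'e and Dupuis~\cite{BD}. If $Z$ is a standard Brownian motion and $\mathcal F$ is a bounded Borel function on $C([0,1])$, then
\begin{equation}\label{eq:BD}
\log\mathbb E\,e^{\mathcal F(Z)}=\sup_v\mathbb E\Big[\mathcal F\Big(Z+\int_0^\cdot v\Big)-\frac12\int_0^1v^2\Big],
\end{equation}
the supremum being over progressively measurable processes with $\mathbb E\int_0^1v^2<\infty$.

\begin{proof}
\textit{Step 1. The instance.}
Place intervals $[y_j-3B,y_j+3B]$ from left to right in the order of the list, separated by gaps of length $1$, so as to fill an interval $[0,L]$. On the $j$th interval let $\bar r=r_j(\cdot-y_j)$ and $\bar\mu=\mu_j(\cdot-y_j)$, where $r_j,\mu_j$ are extended by constants outside $[-1,1]$. Interpolate affinely across the gaps. The functions $\bar r,\bar\mu$ are non-increasing and $B$-Lipschitz, with values in $[0,B]$. Set $\varepsilon=B/T$, $\bar w(y)=\max_j(g_j^0-2B|y-y_j|)$, and
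\[
r(x)=\frac{\bar r(Lx)}B,\qquad\mu(x)=\frac{\bar\mu(Lx)}B,\qquad n^0(x)=e^{\bar w(Lx)/\varepsilon},\qquad\beta=\frac{\varepsilon}{2TL^2}.
\]
Since $6B\leq L\leq7B^2$, this is an elementary instance with the required bounds.

\medskip\noindent\textit{Step 2. The linear equation.}
Extend $\bar r,\bar\mu$ to even $2L$-periodic functions, and let $c(t,y)=\bar r(y)-\bar\mu(y)u(t)$. Then $|c|\leq B$, and $c$ is $2B$-Lipschitz in $y$. The function $\bar m(s,y)=m(Ts,y/L)$ solves $\partial_s\bar m=\frac\varepsilon2\partial_{yy}\bar m+\frac c\varepsilon\bar m$ with Neumann conditions. Hence
\[
M(Ts)=\frac1L\int_0^Le^{\bar w(y)/\varepsilon}\,I(s,y)\,dy,\qquad I(s,y)=\mathbb E\exp\Big(\frac1\varepsilon\int_0^sc(t,y+\sqrt\varepsilon Z_t)\,dt\Big).
\]
Let $\Gamma(s,y)$ be the supremum of $\int_0^s[c(t,\gamma)-\frac12\dot\gamma^2]\,dt$ over real $H^1$ paths starting at $y$. Apply~\eqref{eq:BD}, writing $\gamma=y+\sqrt\varepsilon\int_0^\cdot v$. Deleting $\sqrt\varepsilon Z_t$ from the argument of $c$ changes $\mathbb E\int_0^sc\,dt$ by at most $2B\sqrt\varepsilon$. After this deletion, the supremum over random paths equals the one over deterministic paths. Thus
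\[
|\varepsilon\log I(s,y)-\Gamma(s,y)|\leq2B\sqrt\varepsilon.
\]

Translating paths shows that $\Gamma$ is $2B$-Lipschitz in $y$. Restricting them, or extending them by constants, shows that it is $B$-Lipschitz in $s$. A path from $y_j$ which leaves the $j$th interval has value at most $B-(3B)^2/2<-B$, so it is worse than the constant path. A path which stays in that interval can be truncated to $[y_j-1,y_j+1]$ without lowering its value. Therefore $g_j^0+\Gamma(s,y_j)=g_j(s)$, and the Lipschitz bound in $y$ gives
\[
\max_{y\in[0,L]}\big(\bar w(y)+\Gamma(s,y)\big)=G(s).
\]

\medskip\noindent\textit{Step 3. Laplace's method.}
If $\phi$ is $\lambda$-Lipschitz on $[0,1]$, integration over an interval of length $\varepsilon$ containing a maximum point gives
\[
0\leq\max\phi-\varepsilon\log\int_0^1e^{\phi/\varepsilon}\leq\lambda\varepsilon+\varepsilon\log(1/\varepsilon).
\]
Used in the variable $y/L$, this yields $|\varepsilon\log M(Ts)-G(s)|\leq P\sqrt\varepsilon$. Used next in $s$, together with $\varepsilon\log T\leq P\sqrt\varepsilon$, it yields
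\[
\Big|\varepsilon\log\int_0^TM-\max G\Big|\leq P\sqrt\varepsilon.
\]
Since $\max G\geq G(0)=0$, the same estimate holds with $1+\int_0^TM$ in place of $\int_0^TM$. We conclude by~\eqref{eq:quotient}.
\end{proof}

\subsection{From a Quadratic Program to a Tumor}

Fix rationals $a,\sigma\in(0,1)$ and $\bar u\in[0,a]$. For $u\in\U$ let $X(t)=X_u(t)=U(t)-\bar ut$. This function is $1$-Lipschitz and $|X|\leq1$. Consider the following schedules, which end with a strike at full dose:
\[
\mathcal S=\big\{v\in\U:\ v\leq a\text{ on }[0,\sigma],\ X_v(\sigma)=0,\ v=1\text{ on }(\sigma,1]\big\}.
\]
They all have total dose $D=\bar u\sigma+1-\sigma$. The functionals to be encoded are
\begin{equation}\label{eq:Psi}
\Psi(u)=\max_{1\leq j\leq p}\Big(c_j+\int_0^\sigma w_jX\Big)-\int_0^\sigma X^2,
\end{equation}
where the $c_j$ are rational and the $w_j$ are step functions with rational data, of arbitrary sign.

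\begin{proposition}\label{prop:encoding}
Let the integer $K\geq2$ bound $p$, the bit length of these data, $|c_j|$, $|w_j|$, $1/\sigma$, $1/(1-\sigma)$ and $1/(1-a)$, and let $P$ denote powers of $K$. One can compute in time $P$ rationals $\tau\geq1/P$ and $E_0$ with the following property. For every integer $T\geq P$, one can construct in time polynomial in $T$ an elementary instance with final time $T$ and size polynomial in $T$, for which
\[
E(u)=\frac{\log J(u)}{\tau T}-E_0
\]
satisfies:
\begin{itemize}
\item[(i)] $E(u)\geq\Psi(u)-1/K$ for every $u\in\U$;
\item[(ii)] if $E(u)\leq K$, then $|U(1)-D|\leq1/K$;
\item[(iii)] for every $v\in\mathcal S$ there is $u\in\U$ with $\dist(u,v)\leq1/K$ and $E(u)\leq\Psi(v)+1/K$.
\end{itemize}
\end{proposition}

The construction uses four kinds of clones. The \emph{shield} is a sensitive population which dominates at the start of the final strike. Its peak level measures the competition suffered by all cells, and enters $\mathcal J$ with a minus sign. Its capacity to adapt to the schedule produces the concave term in~\eqref{eq:Psi}. A \emph{resistant} clone makes a high peak desirable. Each \emph{probe} drifts along a known path, and its changing sensitivity records one of the affine functionals in~\eqref{eq:Psi}. Finally, a \emph{guard} invades the tumor if too much of the dose is postponed.

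\begin{proof}
\textit{Step 1. Notation.}
Setting all the $w_j$ to zero on $[\sigma-\frac1{2K^2},\sigma]$ changes $\Psi$ by at most $\frac1{2K}$. We make this change, and prove (i) and (iii) with $\frac1{2K}$ in place of $\frac1K$. With $A=K^3$, the functions
\[
\omega_j(t)=w_j(t)+2A(\sigma-t)
\]
now take values in $[0,3A]$ on $[0,\sigma]$. Define
\[
\ell_j=c_j-4A+\int_0^\sigma\omega_jX,\qquad\ell=\max_j\ell_j,\qquad Q_0=\int_0^\sigma\big(X(t)+A(\sigma-t)\big)^2dt.
\]
Then $-8A\leq\ell_j\leq0$, and
\begin{equation}\label{eq:ellQ}
\ell-Q_0=\Psi-C_0,\qquad C_0=4A+A^2\sigma^3/3.
\end{equation}
We also set
\[
b=1-a,\qquad r_*=\frac{1+a}2,\qquad g_*=(r_*-\bar u)\sigma\in(0,1),\qquad\kappa=\frac{b(1-\sigma)}4,
\]
and, for $u\in\U$,
\[
z=U(1)-D\in[-1,1],\qquad W(t)=X(t)+(a-\bar u)(\sigma-t).
\]
Thus
\begin{equation}\label{eq:W}
W'=u-a\leq b,\qquad W(0)=(a-\bar u)\sigma\geq0,\qquad W(1)=z+b(1-\sigma).
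\end{equation}
Let $q\leq1/P$ be the inverse of an integer, and $\delta=q^2/2$. Until $q$ is fixed in Step~5, the quantities $P$ do not depend on it.

\medskip\noindent\textit{Step 2. The clones.}

\smallskip\noindent\textbf{The shield.} Take
\[
r_\sh(y)=r_*-(A+\bar u)qy,\qquad\mu_\sh(y)=1-qy,\qquad g_\sh^0=0.
\]
As $q\leq1/P$, we have $r_*\sigma\leq r_\sh\leq1$, and in particular $g_\sh\leq1$. The growth rate is $r_\sh-\mu_\sh u=r_*-u+qy(X'-A)$, and
\[
\int_0^s\gamma\,(X'-A)\,dt=\int_0^s\dot\gamma(t)\big[X(s)-X(t)-A(s-t)\big]dt.
\]
The supremum in~\eqref{eq:level} is therefore attained when $\dot\gamma$ is $q$ times the bracket. This path is allowed, since $q(1+A)\leq1$. Expressing $r_*s-U(s)$ in terms of $W$, we get
\begin{equation}\label{eq:shield}
g_\sh(s)=g_*+\frac b2(s-\sigma)-W(s)+\delta Q(s),
\end{equation}
where $Q(s)=\int_0^s\big(X(t)-X(s)+A(s-t)\big)^2dt$. Since $|X(s)|\leq|W(s)|+|s-\sigma|$,
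\begin{equation}\label{eq:Q}
0\leq Q(s)\leq P,\qquad|Q(s)-Q_0|\leq P\big(|s-\sigma|+|W(s)|\big).
\end{equation}

\smallskip\noindent\textbf{The resistant clone.} Take $r_\res=r_*\sigma$, $\mu_\res=0$ and $g_\res^0=-\bar u\sigma-\kappa$. Then
\begin{equation}\label{eq:res}
g_\res(1)=g_*-\kappa.
\end{equation}

\smallskip\noindent\textbf{The probes.} For $1\leq j\leq p$, take $r_j(y)=3+2j-y$. With $\gamma_0(t)=t^2/2-t$, every path starting at $0$ satisfies
\begin{equation}\label{eq:rigid}
\int_0^1\Big[r_j(\gamma)-\frac12\dot\gamma^2\Big]dt=3+2j+\frac16-\frac12\|\dot\gamma-\dot\gamma_0\|_{L^2}^2.
\end{equation}
The sensitivity that we wish to see along $\gamma_0$ is the non-decreasing function
\[
k_j(t)=2+12A(j-1)\delta+4\delta\int_0^{\min(t,\sigma)}\omega_j.
\]
Let $t_i=i\sigma\delta$ for $0\leq i\leq1/\delta$. Define $\mu_j$ by affine interpolation of the values $\mu_j(\gamma_0(t_i))=k_j(t_i)$, extended by constants outside $[\gamma_0(\sigma),0]$. The path $\gamma_0$ is decreasing, with speed at least $1-\sigma$ on $[0,\sigma]$. Hence $\mu_j$ is non-increasing and $P\delta$-Lipschitz, and $|\mu_j(\gamma_0)-k_j|\leq P\delta^2$ on $[0,1]$. Its values lie in $[2+12A(j-1)\delta,\,2+12Aj\delta]\subset[2,3]$.

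Let $d=\|\dot\gamma-\dot\gamma_0\|_{L^2}$, so that $|\gamma-\gamma_0|\leq d$. By~\eqref{eq:rigid}, the value of $\gamma$ in~\eqref{eq:level} with $s=1$ exceeds that of $\gamma_0$ by at most $P\delta d-d^2/2\leq P\delta^2$. Therefore
\[
\Big|g_j(1)-\Big(g_j^0+3+2j+\frac16-\int_0^1k_ju\Big)\Big|\leq P\delta^2.
\]
An integration by parts gives $\int_0^1k_ju=k_j(1)(D+z)-4\delta\int_0^\sigma\omega_j\,(X+\bar ut)\,dt$. We choose
\[
g_j^0=g_*-\kappa+4\delta(c_j-4A)-\Big(3+2j+\frac16\Big)+k_j(1)D-4\delta\bar u\int_0^\sigma t\,\omega_j\,dt,
\]
which is rational and negative. Since $|k_j(1)-2|\leq P\delta$, we obtain
\begin{equation}\label{eq:probe}
\big|g_j(1)-(g_*-\kappa-2z+4\delta\ell_j)\big|\leq P\delta(|z|+\delta).
\end{equation}

\smallskip\noindent\textbf{The guard.} Let $\Lambda=\delta^{-2}$ and $r_0=\Lambda+2p+4$. Let $\chi$ be equal to $1$ on $[-1,0]$, equal to $0$ on $[\delta^2,1]$, and affine in between. Take
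\[
r_\gd=r_0+a\Lambda\chi,\qquad\mu_\gd=3+\Lambda\chi,\qquad g_\gd^0=g_*-4-r_0+3D-\Lambda W(0)<0.
\]
The growth rate is $r_0-3u-\Lambda\chi W'$, so that
\[
g_\gd(1)=g_*-4-3z-\Lambda W(0)+\sup_\gamma\int_0^1\Big[-\Lambda\chi(\gamma)W'-\frac12\dot\gamma^2\Big]dt.
\]
The supremum is at most $\Lambda\int_0^1(W')_-$, where $(\cdot)_-$ is the negative part. For a lower bound, consider the path which stays at $0$ until a time $s$, then moves to the right at unit speed, and stops if it reaches $\delta^2$. Its value is at least $\Lambda(W(0)-W(s))-2$. Hence
\begin{equation}\label{eq:guard}
-9-\Lambda\min_{[0,1]}W\ \leq\ g_\gd(1)\ \leq\ g_*-1+\Lambda\Big(\int_0^1(W')_--W(0)\Big).
\end{equation}

\smallskip
The list (guard, probe $p$, \dots, probe $1$, shield, resistant clone) is ordered, and its largest initial level is $0$. All clones except the shield satisfy $r\geq\mu$, so their levels are non-decreasing in time. Let $f$ be the largest of their levels at time $1$, and let $\hat g=\max_{[0,1]}g_\sh$. Then
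\begin{equation}\label{eq:calJ}
\mathcal J(u)=\max\big(f,g_\sh(1)\big)-\max(f,\hat g).
\end{equation}

\medskip\noindent\textit{Step 3. Lower bound.}
We claim that, for every $u\in\U$,
\begin{equation}\label{eq:lower}
\mathcal J(u)+\kappa\geq\delta(\ell-Q_0)+\frac\kappa2|z-2\delta\ell|-P\delta^2.
\end{equation}
If $f\geq\hat g$, then $\mathcal J(u)=0$, and~\eqref{eq:lower} holds because $\ell-Q_0\leq0$ and $|z-2\delta\ell|\leq2$.

Assume now that $f<\hat g$. Then $g_\gd(1)<1$, so~\eqref{eq:guard} gives $W\geq-10\delta^2$ on $[0,1]$. Choose $s$ with $g_\sh(s)=\hat g$. By~\eqref{eq:W},
\[
\zeta:=W(s)-z-b(s-\sigma)\geq0,
\]
and~\eqref{eq:shield} becomes
\[
\hat g=g_*-\frac12\big(W(s)+z+\zeta\big)+\delta Q(s).
\]
Put $z_1=z-2\delta\ell$. By~\eqref{eq:res} and~\eqref{eq:probe},
\[
f\geq g_*-\kappa+\max(0,-2z_1)-P\delta(|z|+\delta).
\]
Let $e=|z_1|+|W(s)|+\zeta$. We have
\[
\max(0,-2z_1)+\frac z2\geq\delta\ell+\frac{|z_1|}2,\qquad W(s)\geq|W(s)|-20\delta^2.
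\]
The definitions of $z_1$ and $\zeta$ also give $|z|+|W(s)|+|s-\sigma|\leq P(e+\delta)$. Using $\mathcal J(u)\geq f-\hat g$ and~\eqref{eq:Q}, we find
\[
\mathcal J(u)+\kappa\geq\delta(\ell-Q_0)+\frac e2-P\delta(e+\delta)\geq\delta(\ell-Q_0)+\frac e4-P\delta^2.
\]
This implies~\eqref{eq:lower}, since $\kappa\leq1/4$.

\medskip\noindent\textit{Step 4. Upper bound.}
Let $v\in\mathcal S$ and $s_*=\sigma-2\delta\ell(v)/b$, so that $\sigma\leq s_*\leq\sigma+P\delta<1$. Define $u=a$ on $(\sigma,s_*)$ and $u=v$ elsewhere. Then $\dist(u,v)\leq P\delta$. The quantities $\ell$ and $Q_0$ are the same for $u$ and $v$, and $z=2\delta\ell$ for $u$.

The function $W$ associated with $u$ is non-increasing on $[0,\sigma]$, zero on $[\sigma,s_*]$ and increasing afterwards. Thus $\int_0^1(W')_-=W(0)$, and $g_\gd(1)\leq g_*-1$ by~\eqref{eq:guard}. With~\eqref{eq:res} and~\eqref{eq:probe}, this gives $f\leq g_*-\kappa+P\delta^2$. From~\eqref{eq:W}, \eqref{eq:shield} and~\eqref{eq:Q},
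\[
g_\sh(1)\leq g_*-2\kappa+P\delta\leq g_*-\kappa,\qquad\hat g\geq g_\sh(s_*)\geq g_*-\delta(\ell-Q_0)-P\delta^2.
\]
Hence~\eqref{eq:calJ} yields
\begin{equation}\label{eq:upper}
\mathcal J(u)+\kappa\leq\delta(\ell-Q_0)+P\delta^2.
\end{equation}

\medskip\noindent\textit{Step 5. Choice of the parameters.}
Let $E$ be any function on $\U$ within $\delta$ of $(\mathcal J+\kappa)/\delta+C_0$. By~\eqref{eq:ellQ} and~\eqref{eq:lower},
\[
E(u)\geq\Psi(u)+\frac\kappa{2\delta}|z-2\delta\ell|-P\delta.
\]
In particular $E(u)\leq K$ implies $|z|\leq P\delta$. By~\eqref{eq:upper}, the control of Step~4 satisfies $E(u)\leq\Psi(v)+P\delta$. We now fix $1/q$ equal to a power of $K$ large enough for these estimates to give (i), (ii) and (iii).

The clones are then computable in time $P$, and Lemma~\ref{lem:clones} applies to them with some $B\leq P$. For $T\geq P$ its error is at most $\delta^2$. We may therefore take
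\[
E=\frac1\delta\Big(\frac BT\log J+\kappa\Big)+C_0,
\]
that is, $\tau=\delta/B$ and $E_0=-\kappa/\delta-C_0$.
\end{proof}

\section{Hardness and Universality Results}
\label{sec:results}

\paragraph{Boolean formulas as dosing problems.}
Consider a formula in conjunctive normal form with $k$ variables and three literals per clause. After deleting repetitions it has at most $8k^3$ clauses. Deciding whether such a formula is satisfiable is NP-complete~\cite{GJ}.

Take $a=\sigma=1/2$ and $\bar u=1/4$. Divide $[0,1/2]$ into $k$ equal intervals $\Omega_i$, and let $\phi_i\geq0$ be the tent function with support $\Omega_i$ and slopes $\pm1/4$. Then
\[
\max\phi_i=\frac1{16k},\qquad\int\phi_i=\frac1{64k^2},\qquad\nu:=\int\phi_i^2=\frac1{1536k^3}.
\]
For $u\in\U$, set
\[
\xi_i=64k^2\int_{\Omega_i}X,\qquad\tilde X=\sum_{i=1}^k\xi_i\phi_i.
\]
The \emph{value} of a literal is $\xi_i$ for the $i$th variable and $-\xi_i$ for its negation. Divide $[0,1/2]$ also into $2/\nu$ cells of length $\nu/4$. Let $\pi(u)$ be the largest of the following affine functionals of $X$:
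\begin{itemize}
\item $0$, and $\pm\xi_i-1$ for each $i$;
\item plus or minus the mean of $X-\tilde X$ over a cell, for each cell;
\item $-1$ minus the sum of the values of the three literals, for each clause.
\end{itemize}
Then $\Psi=\pi-\int_0^{1/2}X^2$ has the form~\eqref{eq:Psi}, with data whose length and magnitude are polynomial in $k$.

For $\varsigma\in\{-1,1\}^k$, let $v_\varsigma=1/4+\sum_i\varsigma_i\phi_i'$ on $[0,1/2]$ and $v_\varsigma=1$ afterwards. In other words, a half dose is given during either the first or the second half of each $\Omega_i$. This schedule belongs to $\mathcal S$ and has $\xi=\varsigma$ and $X=\tilde X$ on $[0,1/2]$. Reading $+1$ as ``true'', we obtain
\begin{equation}\label{eq:yes}
\Psi(v_\varsigma)=-k\nu\qquad\text{if $\varsigma$ satisfies the formula.}
\end{equation}

\begin{lemma}\label{lem:sat}
For every $u\in\U$,
\[
\Psi(u)\geq\frac{\pi(u)}2-\nu\sum_{i=1}^k\min(\xi_i^2,1)-\frac\nu8.
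\]
\end{lemma}

\begin{proof}
If $\pi\geq1$, then $\Psi\geq\pi-1/2\geq\pi/2$. Otherwise $|\xi_i|\leq1+\pi\leq2$. The function $X-\tilde X$ is then $2$-Lipschitz, and its mean on each cell is at most $\pi$ in absolute value. Hence $|X-\tilde X|\leq\pi+\nu/2$ on $[0,1/2]$. On this interval we also have $|X+\tilde X|\leq3/8+1/8$. Therefore
\[
\int_0^{1/2}X^2\leq\nu\sum_i\xi_i^2+\frac\pi4+\frac\nu8.
\]
It remains to use $\xi_i^2\leq\min(\xi_i^2,1)+3\pi$ and $3k\nu\leq1/4$.
\end{proof}

\begin{theorem}\label{th:hard}
Fix $\eta\in(0,1)$. Unless $\mathsf P=\mathsf{NP}$, neither of the following tasks can be performed for all elementary instances in time polynomial in the size:
\begin{itemize}
\item computing a rational $\hat V$ with $V\leq\hat V\leq\exp(T^{1-\eta})\,V$;
\item computing a piecewise constant control, with rational data, whose cost is at most $\exp(T^{1-\eta})\,V$.
\end{itemize}
\end{theorem}

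\begin{proof}
Given a formula, apply Proposition~\ref{prop:encoding} to $\Psi$. We can choose $K$ and then $T$, both polynomial in $k$, such that
\begin{equation}\label{eq:KT}
K\geq16/\nu,\qquad T^{1-\eta}\leq\nu\tau T/8.
\end{equation}
The instance is constructed in time polynomial in $k$, and so is its size. Write $\hat E=E/\nu+k$. By~\eqref{eq:KT}, multiplying the cost by $\exp(T^{1-\eta})$ increases $\hat E$ by at most $1/8$.

If the formula is satisfiable, then $\min\hat E\leq1/16$ by~\eqref{eq:yes} and (iii).

To any $u\in\U$, associate the assignment in which the $i$th variable is true if and only if $\xi_i>0$. Suppose that it falsifies a clause. The three literals of this clause have non-positive values, whose sum is at least $-1-\pi$. Hence some $i$ satisfies $\min(\xi_i^2,1)\leq|\xi_i|\leq(1+\pi)/3$. Lemma~\ref{lem:sat} gives
\[
\Psi(u)\geq-k\nu+\Big(\frac23-\frac18\Big)\nu+\Big(\frac12-\frac\nu3\Big)\pi\geq-k\nu+\frac\nu2,
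\]
so that $\hat E(u)\geq7/16$ by (i).

Thus the number $\hat V$ corresponds to a value of $\hat E$ at most $3/16$ if the formula is satisfiable, and at least $7/16$ if it is not. Since $\tau$ and $E_0$ are known, the two cases can be distinguished in polynomial time. For the second task, if the formula is satisfiable, the returned control has $\hat E\leq3/16$, so its assignment satisfies the formula. Computing and testing this assignment decides satisfiability.
\end{proof}

\begin{remark}
By Remark~\ref{rem:trivial}, the statement fails for $\eta=0$. The instances in the proof have $\beta\leq T^{-2}$. Removing their diffusion brings them within the scope of Theorem~\ref{th:easy}. Removing instead the competition term $-\rho n$ makes $u\equiv1$ optimal, by the comparison principle. The hardness thus comes from the combination of these two mechanisms.
\end{remark}

\paragraph{Local minima.}
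One motivation in~\cite{OP} for starting from $\OCP{0}$ is to avoid meaningless local minima. They can be very numerous at the other end of the homotopy.

\begin{theorem}\label{th:local}
Fix $\eta\in(0,1)$. For every $k\geq2$ there is an elementary instance of size polynomial in $k$ for which $J$ has at least $2^k-1$ local minimizers in $(\U,\dist)$ whose cost is at least $\exp(T^{1-\eta})\,V$. They are also local minimizers for the $L^1$ and $L^\infty$ distances.
\end{theorem}

\begin{proof}
Take the formula with no clauses, and replace $\Psi$ by
\[
\Psi+\frac\nu2\max(0,\xi_1,\dots,\xi_k),
\]
which still has the form~\eqref{eq:Psi}. Choose $K$ and $T$ as in~\eqref{eq:KT}, and define $\hat E$ as before. Applying (iii) to $v_{(-1,\dots,-1)}$ gives $\min\hat E\leq1/16$.

Let $\varsigma\neq(-1,\dots,-1)$, and let $u_\varsigma$ minimize $J$ on the compact set
\[
\U_\varsigma=\{u\in\U:\varsigma_i\xi_i\geq0\text{ for all }i\}.
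\]
Each $\xi_i$ is $32k$-Lipschitz for $\dist$, and $K>32k$. The control associated with $v_\varsigma$ by (iii) therefore lies in $\U_\varsigma$, whence $\hat E(u_\varsigma)\leq9/16$. On the other hand, Lemma~\ref{lem:sat} and (i) give $\hat E\geq13/16$ whenever some $\xi_i$ vanishes. Thus $\varsigma_i\xi_i(u_\varsigma)>0$ for all $i$. It follows that the $u_\varsigma$ are distinct local minimizers on $\U$.

Finally, some $\xi_i(u_\varsigma)$ is positive, and $x/2-\min(x^2,1)\geq-1/2$ for $x\geq0$. Lemma~\ref{lem:sat} and (i) give $\hat E(u_\varsigma)\geq5/16\geq\min\hat E+1/4$. We conclude by~\eqref{eq:KT}.
\end{proof}

\paragraph{Possible shapes of the optimal control.}
Without diffusion, the optimal controls of $\OCP{0}$ have the same shape whatever the data. With diffusion, the optimal controls of elementary instances are weakly dense in $\U$.

\begin{theorem}\label{th:universal}
Let $\Phi$ be a continuous function on $(\U,\dist)$, let $D_0\in[0,1]$ and let $\epsilon>0$. There are an elementary instance and constants $\lambda_1>0$, $\lambda_2\in\R$ such that $\mathcal E=\lambda_1\log J+\lambda_2$ satisfies:
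\begin{itemize}
\item $\mathcal E\geq\Phi-\epsilon$ on $\U$;
\item if $\mathcal E(u)\leq1/\epsilon$, then $|\int_0^1u-D_0|\leq\epsilon$;
\item for every $v\in\U$ with $\int_0^1v=D_0$, there is $u\in\U$ with $\dist(u,v)\leq\epsilon$ and $\mathcal E(u)\leq\Phi(v)+\epsilon$.
\end{itemize}
In particular, for every $u^*\in\U$ there is an elementary instance all of whose optimal controls satisfy $\dist(u,u^*)\leq2\epsilon$.
\end{theorem}

\begin{proof}
Choose a rational $\epsilon'\in(0,1)$ with $7\epsilon'\leq\epsilon$, such that $\Phi$ varies by at most $\epsilon/4$ between points at distance at most $6\epsilon'$. Take $a=\sigma=1-\epsilon'$ and a rational $\bar u\in[0,a]$ with $|\bar u-D_0|\leq\epsilon'$. Then $|D-D_0|\leq2\epsilon'$.

Every $v$ with total dose $D_0$ is within $6\epsilon'$ of $\mathcal S$. Indeed, the integral of $\min(v,a)$ over $[0,\sigma]$ is within $4\epsilon'$ of $\bar u\sigma$. We correct it by taking a convex combination with the constant $0$ or the constant $a$, and use the dose $1$ on $(\sigma,1]$. The total change is at most $6\epsilon'$ in $L^1$.

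The quantity $\Phi(u\mathbf 1_{[0,\sigma]})$ is within $\epsilon/4$ of $\Phi(u)$. It is a continuous function $\Phi_\sigma$ of the restriction of $X$ to $[0,\sigma]$. These restrictions form a compact subset $\mathcal X$ of $C([0,\sigma])$, on which the uniform and $L^2$ topologies coincide. By uniform continuity,
\[
\max_{Y\in\mathcal X}\Big(\Phi_\sigma(Y)-\lambda\|X-Y\|_{L^2(0,\sigma)}^2\Big)\longrightarrow\Phi_\sigma(X)\qquad\text{as }\lambda\to+\infty,
\]
uniformly on $\mathcal X$. Fix a large $\lambda$, and restrict the maximum to a sufficiently fine finite net $(Y_j)$. The result equals $\lambda$ times an expression~\eqref{eq:Psi}, with
\[
w_j=2Y_j,\qquad c_j=\Phi_\sigma(Y_j)/\lambda-\|Y_j\|_{L^2(0,\sigma)}^2.
\]
Approximating these by rational step functions and rational numbers, we obtain a functional $\Psi$ with $|\lambda\Psi-\Phi|\leq\epsilon/2$ on $\U$. Proposition~\ref{prop:encoding}, with $K$ large enough, gives the three properties for $\mathcal E=\lambda E$.

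For the last assertion, take $\Phi=\dist(\cdot,u^*)$ and $D_0=\int_0^1u^*$. The third property gives $\min\mathcal E\leq\epsilon$, and the first one concludes.
\end{proof}

\section{Perspectives}
\label{sec:persp}

Our instances rely on an initial density with many peaks of very different heights, and on rates of widely different magnitudes. We do not know whether hardness persists for a Gaussian initial density, as used in~\cite{OP}, or for a tumor starting at its untreated equilibrium. Nor do our proofs cover a diffusion coefficient that stays bounded from below while the rates stay bounded. A polynomial-time algorithm in one of these classes would identify a setting with epimutations in which global optimality can be certified.

Mutation kernels and fractional Laplacians are proposed in~\cite{OP} as further extensions. The probes and the shield depend on lineages moving continuously through the phenotypes, so long-range mutations would call for another construction.

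Finally, the polynomial in Theorem~\ref{th:easy} has a high degree, and the algorithm is not meant to compete with direct methods. Lemma~\ref{lem:stability} may nevertheless help to compute lower bounds against which their output can be checked.

\section{Conclusions}
\label{sec:concl}

The homotopy of~\cite{OP} restores four ingredients: the coupling, two state constraints and the epimutations. With the first three, the problem can be solved globally in pseudo-polynomial time, up to a small relative error on the cost and the constraints. The fourth alone makes it strongly NP-hard to approximate within $\exp(T^{1-\eta})$, whereas giving no treatment achieves $e^T$ on the same instances. Unless $\mathsf P=\mathsf{NP}$, a guarantee of near-optimality for an efficient continuation in the diffusion coefficient must therefore use more about the tumor than the monotonicity of its rates.

\end{document}
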